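\documentclass{elsart}
\usepackage{amsmath,amssymb}

\newcommand{\Av}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Tset}{{\mathcal T}}
\newcommand{\statement}[2]{\medskip\noindent{\bf #1.} {\it #2}\medskip}
\newcommand{\Proof}{\noindent{\it Proof.} }
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\begin{frontmatter}

\title{Where does localization end in a hierarchical random--matrix model?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the spectral type of the chain of GOE matrices which Rupp, Weidenm\"uller and Richert used as a model of Fock--space localization. Class $m$ contains $N_m$ states and is coupled to the next class with dimensionless strength $\alpha_m$. We assume that $N_m$ grows regularly and faster than any power of $m$, and that the coupling is weak, $\alpha_m=N_m^{o(1)}$. For $\alpha_m\propto m^\beta$ the sigma model placed the transition at $\beta=1$. We prove that this is the exact threshold for absolutely continuous spectrum, but that localization ends earlier. It ends at $\beta=1-\gamma$ if $\log N_m\propto m^\gamma$ with $0<\gamma\le1$, and every number below one is the critical exponent for some choice of the $N_m$. Between the two thresholds the spectrum inside the band is singular continuous. The mobility edge and the dimension of the spectral measure are expressed exactly through the entropy of the local density of states of a single GOE with absorption.
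\end{abstract}

\end{frontmatter}

A simple excitation of a many--body system decays into configurations of ever greater complexity. Two effects compete in this process. Interference tends to stop the decay, as it stops diffusion in a disordered wire, while the growing number of configurations favors it. Altshuler, Gefen, Kamenev and Levitov~\cite{agkl} formulated this competition as a localization problem in Fock space.

Rupp, Weidenm\"uller and Richert~\cite{rwr} examined it in a model from the theory of precompound reactions~\cite{nvwy}. The configurations are sorted into classes, each class is described by the Gaussian Orthogonal Ensemble (GOE), and neighboring classes are weakly coupled. For large classes they obtained a one--dimensional sigma model whose coupling $\alpha_m$ depends on the class index. Its correlation function decays on a scale set by $\sum_{k<m}1/\alpha_k$. For $\alpha_m\propto m^\beta$ they concluded that $\beta=1$ separates localization from delocalization.

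That correlation function measures an intensity per state. An eigenfunction, however, must be square summable over all states, and class $m$ contains $N_m$ of them. The numbers $N_m$ do not appear separately in the sigma model. One may therefore suspect that the condition $\beta>1$ for delocalization can be relaxed. To find out how far, one has to know the decay rate of the intensity with its numerical coefficient. For chains of blocks of equal size, the order of magnitude of the localization length is now known rigorously in several models~\cite{psss,yy,drogin,yin}, but those bounds do not give the coefficient.

In the present paper we solve the problem for weak coupling and for class sizes which grow regularly and faster than any power. We work with the random Hamiltonian itself. We show that its local density of states behaves like a multiplicative cascade, with one factor for each class. Absolutely continuous spectrum occurs if and only if the total entropy of the factors is finite, and this is the criterion of Ref.~\cite{rwr}. Localization sets in only when the entropy of the first $m$ factors exceeds $\log N_m$. The precise result is the Theorem stated below, after the cascade has been constructed.

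The Hilbert space is $\bigoplus_{m\ge1}\mathbb{C}^{N_m}$, and $P_m$ projects onto class $m$. The Hamiltonian $H$ is real, symmetric and block tridiagonal, with independent blocks
\begin{equation}
A_m=P_mHP_m\,,\qquad B_m=P_mHP_{m+1}\,.
\end{equation}
The GOE matrix $A_m$ has a density proportional to $\exp(-N_m\tr A_m^2/4)$. The elements of $B_m$ are independent centered Gaussians of variance $\alpha_m/(N_mN_{m+1})$. This is the model of Ref.~\cite{rwr} with $\lambda=1$ and $\lambda_{m,m+1}^2=\alpha_m$. The coupling $\alpha_{m,m+1}$ used there differs from $\alpha_m$ by a constant factor. Throughout, we assume that $N_m$ is nondecreasing and that, as $m\to\infty$,
\begin{equation}
N_{m+1}-N_m\to\infty\,,\quad
\frac{\log N_m}{\log m}\to\infty\,,\quad
\frac{\log N_{m+1}}{\log N_m}\to1\,,\quad
\frac{\log\alpha_m}{\log N_m}\to0\,.
\label{assume}
\end{equation}
The last condition expresses weak coupling. We note that $\sum_{k\ge m}N_k^{-c}=O(N_m^{-c/2})$ for every $c>0$. We put $\sigma_m=\alpha_m/N_m$. Almost surely $\|B_m\|^2\le9\sigma_m$ for large $m$. Hence $H$ is a compact perturbation of $\bigoplus A_m$, and its essential spectrum is the band $[-2,2]$.

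Let $\omega(z)$ be the Stieltjes transform of the semicircle law. At an energy $E$ inside the band we write
\begin{equation}
\omega=\omega(E+i0)=-E/2+i\nu\,,\qquad \nu=\sqrt{1-E^2/4}\,,
\end{equation}
so that $\bar\omega=1/\omega$. We fix a basis vector $v$ in any class and denote its spectral measure by $\mu$. With $H_m$ the restriction of $H$ to the first $m$ classes, we shall follow the quantity
\begin{equation}
X_m(E)=\im\,v^T(H_m-E-\omega\sigma_mP_m)^{-1}v\,.
\label{X}
\end{equation}
Up to a factor $\pi$, it is the local density of states at $v$ when the classes beyond $m$ are replaced by their golden--rule self--energy.

The ratio $X_m/X_{m-1}$ will be governed by a single GOE. Let $\{x_j\}$ be the bulk limit of the GOE spectrum (the stationary Sine$_1$ process) with mean density $1/\pi$, and let the $g_j$ be independent standard Gaussians. For $a>0$ we define
\begin{equation}
W_a=\sum_j g_j^2\,\frac{a}{x_j^2+a^2}\,,\qquad h(a)=\Av\,[W_a\log W_a]\,,
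\end{equation}
where $\Av$ is the ensemble average. Thus $W_a$ is the local density of states of the GOE at absorption $a$, normalized to mean one. Its distribution has been studied by supersymmetry~\cite{ssf}; we do not use those formulas. The accumulated entropy is
\begin{equation}
S_m(E)=\sum_{k\le m}h\big((1-E^2/4)\,\alpha_k\big)\,.
\end{equation}

In what follows $I$ is an open interval whose closure lies in $(-2,2)$. Estimates hold for large $N$ or $m$, uniformly in $E\in I$, and the positive constants $c,C$ may change from line to line. We fix $\epsilon=1/100$. An event has {\it high probability} if it fails with probability $O(N^{-k})$ for every $k$. We use four known facts about a GOE matrix $A$ of dimension $N$ with eigenvalues $\lambda_j$.

(a) For every fixed real symmetric $V$, the number $n$ of eigenvalues of $A+V$ in an interval $J$ obeys $\Av[n(n-1)\cdots(n-k+1)]\le(CN|J|)^k$, with $C$ independent of $V$, $N$ and $k$~\cite[Theorem 2]{apsss}.

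(b) For $|\re z|\le2$ and $N^{-1+\epsilon}\le\im z\le1$, with high probability all elements of $(A-z)^{-1}-\omega(z)$ are at most $N^\epsilon(N\im z)^{-1/2}$ in modulus~\cite{eyy}.

(c) For $|\re z|\le2$ and $0<\im z\le c$ one has $\Av|N^{-1}\tr(A-z)^{-1}-\omega(z)|^4\le C(N\im z)^{-4}$~\cite[Theorem 1.1 and Remark 1.3]{bmp}.

(d) On compact subsets of $(-2,2)$ the normalized mean level density is $\nu/\pi+O(N^{-1/2})$. (The true error is $O(1/N)$~\cite{ffg}.) If $E_N\to E\in(-2,2)$, the points $N\nu(\lambda_j-E_N)$ converge in law to $\{x_j\}$~\cite[Theorem 1]{vv}.

We begin with a single class.

\statement{Lemma 1}{The function $h$ is continuous and strictly decreasing, and
\begin{equation}
h(a)\sim\log(1/a)\quad(a\to0)\,,\qquad h(a)\sim\frac1{2a}\quad(a\to\infty)\,.
\label{hasym}
\end{equation}
Let $|z-E|\le N^{-1/2}$ and $N^{-1-\epsilon}\le\im z\le N^{-1+\epsilon}$. Put $a=N\nu\im z$ and $W(z)=\nu^{-1}\im\,[(A-z)^{-1}]_{11}$. Then $\Av W(z)=1+O(N^{-1/2})$. For every $\kappa\in(0,1)$ there is a $\delta\in(0,1/4)$ such that, for large $N$ and all these $z$,
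\begin{equation}
\Av\,W(z)^{1\pm\delta}\le\exp[\delta(\kappa\pm1)h(a)]\,.
\label{onemom}
\end{equation}}

\Proof Put $y_j=N\nu(\lambda_j-\re z)$, $k_j=a/(y_j^2+a^2)$ and $\Sigma=\sum k_j$. The eigenvectors are Haar distributed and independent of the eigenvalues. Multiplying $W(z)$ by an independent variable $\chi_N^2/N$ therefore gives a variable distributed as $W=\sum g_j^2k_j$. This changes the moments of order $q\le2$ by factors $1+O(1/N)$, so we work with $W$.

By (a) and (d), the mean density of the $y_j$ at $y$ is bounded and equals $1/\pi+O(N^{-1/2}+|y|/N)$. Hence
\[
\Av W=\Av\Sigma=1+O(N^{-1/2})\,,\qquad \Av\sum k_j^2=\frac{1+O(N^{-1/2})}{2a}\,.
\]
If $n_l$ counts the $y_j$ in $[-2^la,2^la]$, then $\Sigma\le Ca^{-1}\sum_{l\ge0}4^{-l}n_l$. Fact (a) with $k=1,2$ gives $\Av\Sigma^2\le C(1+1/a)$, and so $\Av W^2\le C(1+1/a)$.

For $a\le1$ it follows that
\begin{equation}
\Av W^q\le Ca^{1-q}\qquad(3/4\le q\le2)\,.
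\label{small}
\end{equation}
For $q\ge1$ this is H\"older's inequality. For $q<1$ we use $W^q\le\sum|g_j|^{2q}k_j^q$ and the bounded density of the $y_j$.

For $a\ge1$, fact (c) gives $\Av|\Sigma-1|^4\le Ca^{-4}$. Given the eigenvalues, $W-\Sigma$ has mean zero, variance $2\sum k_j^2$, and fourth moment at most $C(\sum k_j^2)^2\le C\Sigma^2/a^2$. Thus $\Av(W-1)^2=1/a+O(a^{-2})$ and $\Av|W-1|^3=O(a^{-3/2})$, where we used $a\le N^\epsilon$. Taylor's formula yields
\begin{equation}
\Av W^q=1+\frac{q(q-1)}{2a}+O(a^{-3/2})\qquad(3/4\le q\le2)\,.
\label{large}
\end{equation}

The terms with $|y_j|>R$ contribute at most $Ca/R$ to $\Av W$. By (d), $W$ therefore converges in law to $W_a$ along every sequence on which $E$ and $a\in(0,\infty)$ converge. The second moments are bounded, so the moments of order $q<2$ converge, uniformly for $a$ in compact sets. In particular $\Av W_a=1$, and Eqs.~(\ref{small}) and (\ref{large}) hold for $W_a$ when $q<2$. The convex function $\Lambda_a(q)=\log\Av W_a^q$ has $\Lambda_a(1)=0$ and $\Lambda_a'(1)=h(a)$. Hence $-\Lambda_a(1-\delta)\le\delta h(a)\le\Lambda_a(1+\delta)$ for all small $\delta$, which proves Eq.~(\ref{hasym}).

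Continuity of $h$ follows by dominated convergence. For $a'>a$, the variable $W_{a'}$ is a Poisson average of the translates of $W_a$. These all have the same law. They are not all equal, because they form the Poisson transform of an atomic measure. Jensen's inequality gives $h(a')<h(a)$.

Finally, put $\delta_0=\kappa/4$. By Eqs.~(\ref{hasym}), (\ref{small}) and (\ref{large}), the bound (\ref{onemom}) holds with $\delta_0,\kappa/2$ in place of $\delta,\kappa$ for all $a$ outside some compact subset of $(0,\infty)$. Since $\log\Av W(z)^q$ is convex in $q$ and $h(a)\ge cN^{-\epsilon}$, Eq.~(\ref{onemom}) follows there for every fixed $\delta\le\delta_0$. On the compact set, $\Lambda_a(1\pm\delta)=\pm\delta h(a)+O(\delta^2)$ uniformly and $h$ is bounded below. We choose $\delta$ small and then $N$ large. \done

In the chain, each GOE is perturbed by the self--energy $V$ of the preceding classes. This matrix has small effective rank, but its norm is not controlled. The next lemma is the main step. It shows that, as far as moments are concerned, $V$ only rescales the local density of states and shifts the energy slightly. For a fixed number of channels, a statement of this kind is suggested by Brouwer's equivalence between the Gaussian and Lorentzian ensembles~\cite{brouwer}. We need a growing rank and a summable error, and we obtain both from an exact symmetry of the GOE.

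\statement{Lemma 2}{Let $V$ be real symmetric with $\tr\min(|V|,1)\le N^\epsilon$. Let $|z-E|\le N^{-1+\epsilon}$ and $\im z\ge N^{-1-\epsilon}$. There is a real $\tau=O(N^{-1+\epsilon})$ such that, uniformly in $V$, in $0\ne w\in\mathbb{R}^N$ and in $0\le q\le2$,
\begin{equation}
\Av\left[\frac{\im\,w^T(A+V-z)^{-1}w}{\im\,w^T(V+\bar\omega)^{-1}w}\right]^q
=\Av\,W(z-\tau)^q+O(N^{-1/4})\,.
\end{equation}}

\Proof For a real symmetric matrix $F$, consider the vector field
\begin{equation}
Z(A)=2F-\tau-[A,[A,F]]\,,\qquad \tau=\frac2N\tr F\,,
\end{equation}
on the space of real symmetric matrices. A term $P\,dA\,Q$ in the differential of a vector field contributes $\frac12(\tr P\tr Q+\tr PQ^T)$ to its divergence. Thus $A^2F+FA^2$ has divergence $(N+2)\tr AF+\tr A\tr F$, and $AFA$ has divergence $(N+1)\tr AF$. It follows that
\[
\operatorname{div}Z=N\tr AF-\tr A\tr F=\tfrac12N\tr AZ\,.
\]
So $Z\exp(-N\tr A^2/4)$ is divergence free. With $\partial_Z$ the derivative along $Z$, we obtain
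\begin{equation}
\Av\,\partial_Z\Psi(A)=0
\label{ward}
\end{equation}
for every smooth $\Psi$ which, together with its gradient, is polynomially bounded.

We use this identity to remove $V$. The polynomial $p(x)=x^2-Ex+1=|x+\omega|^2=|1+\omega x|^2$ is comparable to $1+x^2$. Write $w=p(V)^{1/2}e$. Then $\im w^T(V+\bar\omega)^{-1}w=\nu\|e\|^2$, and we may take $\|e\|=1$. Put $\phi(x)=\frac12\int_0^xds/p(s)$ and $F=\phi(V)$. Since $|\phi(x)|\le C\min(|x|,1)$, we have $\tau=O(N^{-1+\epsilon})$. For $0\le t\le1$ define
\[
V_t=\phi^{-1}\big((1-t)F\big)\,,\qquad p_t=p(V_t)\,,\qquad w_t=p_t^{1/2}e\,,\qquad z_t=z-t\tau\,.
\]
These matrices are functions of $V$, and $|V_t|\le|V|$. Differentiation gives
\begin{equation}
\dot V_t=-2Fp_t\,,\qquad \dot w_t=F(E-2V_t)w_t\,.
\label{path}
\end{equation}
Let $u=(A+V_t-z_t)^{-1}w_t$ and $f_t=w_t^Tu$. Then $f_0=w^T(A+V-z)^{-1}w$, while $\im f_1$ is distributed as $\nu W(z-\tau)$. With $y=(A-z_t)u=w_t-V_tu$ we have $u^T[A,[A,F]]u=2y^T(A-z_t)Fu-2y^TFy$. Therefore
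\begin{align*}
(\partial_t+\partial_Z)f_t={}&2y^T(A+E-z_t)Fu+2\dot w_t^Tu-u^T\dot V_tu\\
&-2\,(u^TFu+E\,y^TFu+y^TFy)\,.
\end{align*}
The last bracket equals $u^TFp_tu+w_t^TF(E-2V_t)u+w_t^TFw_t$. Its first two terms are cancelled because of Eq.~(\ref{path}), and the third is real. Equation~(\ref{ward}) now gives
\begin{equation}
\frac{d}{dt}\,\Av(\im f_t)^q=2q\,\Av\big[(\im f_t)^{q-1}\im\,y^T(A+E-z_t)Fu\big]\,.
\label{deriv}
\end{equation}

To justify this step, put $Y=A-z_t-\bar\omega$ and compare $u$ with the unit vector $(V_t+\bar\omega)^{-1}w_t$ by the resolvent identity. We find
\begin{equation}
(1+\|Y\|/\nu)^{-1}\le\|u\|\le1+\|Y\|/\im z\,,\qquad \im f_t=\|u\|^2\im z\,.
\label{crude}
\end{equation}
Hence $(\im f_t)^q$, its gradient, and the integrand in Eq.~(\ref{deriv}) are bounded by a polynomial in $N$ and $\|A\|$ which does not depend on $V$. It also follows that we need only bound that integrand by $CN^{-1/4}$ with high probability, for each fixed $t$.

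Let $D$ be the positive square root of $\min(|V|,1)+ee^T+1/N$. Then $\|D\|\le2$, $\|D^{-1}e\|\le1$ and $\tr D^2\le N^\epsilon+2$. Moreover,
\begin{equation}
\|D^{-1}g(V)D^{-1}\|\le C\qquad\text{whenever}\qquad|g(x)|\le C\min(|x|,1)\,.
\label{Dbound}
\end{equation}
Put $\zeta=\re z_t+iN^{-1+6\epsilon}$ and $\Delta=(A-\zeta)^{-1}-\omega$. In an eigenbasis of $D$, every matrix $M$ obeys $\|DMD\|\le\tr D^2\cdot\max|M_{ij}|$. By orthogonal invariance and (b), with high probability
\begin{equation}
\|D\Delta D\|\le CN^{-\epsilon}\,,\qquad \|D(A+E-z_t)D\|\le CN^{2\epsilon-1/2}\,.
\label{event}
\end{equation}
We work on this event and introduce
\[
\Phi(s)=D\big[p_t^{1/2}(A+V_t-s)^{-1}p_t^{1/2}-V_t\big]D\,.
\]
With $U=p_t^{1/2}(1+\omega V_t)^{-1}$ and $T=V_t(1+\omega V_t)^{-1}$, the resolvent identity reads
\[
\Phi(\zeta)-\omega D^2=(DUD^{-1})\,D\Delta D\,\big(1+D^{-1}TD^{-1}\,D\Delta D\big)^{-1}(D^{-1}UD)\,.
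\]
Equation~(\ref{Dbound}) applies to $T$ and to $U-1$, so the right--hand side has norm $O(N^{-\epsilon})$.

We pass from $\zeta$ to $z_t$ by the spectral theorem. Put $L=\im\zeta/\im z\le N^{7\epsilon}$. For real $x$ we have $|(x-z_t)^{-1}-(x-\zeta)^{-1}|\le L\im(x-\zeta)^{-1}$, and the imaginary parts of the two fractions differ by a factor of at most $L$. Since $\im f_t=\im\,(D^{-1}e)^T\Phi(z_t)D^{-1}e$, we get
\[
\|\Phi(z_t)\|\le CL\,,\qquad c/L\le\im f_t\le CL\,.
\]
The vector $\xi=p_t^{1/2}u-V_te$ satisfies $D\xi=\Phi(z_t)D^{-1}e$, so $\|D\xi\|\le CL$. In terms of $\xi$,
\[
Fu=Fp_t^{-1/2}(\xi+V_te)\,,\qquad
y=e+\big[(1-EV_t)p_t^{-1/2}-1\big]e-V_tp_t^{-1/2}\xi\,.
\]
Equation~(\ref{Dbound}) shows that $\|D^{-1}Fu\|$ and $\|D^{-1}y\|$ are at most $CL$. By Eq.~(\ref{event}), the integrand in Eq.~(\ref{deriv}) is at most $CL^3N^{2\epsilon-1/2}\le CN^{-1/4}$ in modulus. \done

We return to the chain. For large $m$, elimination of the first $m-1$ classes from Eq.~(\ref{X}) gives
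\begin{equation}
X_m=\im\,w_m^T(M_m-\omega\sigma_m)^{-1}w_m\,,\qquad M_m=A_m+V_m-E\,.
\end{equation}
Here $V_m$ and $w_m$ are real, depend only on $H_{m-1}$ and $B_{m-1}$, and obey
\[
V_{m+1}=-B_m^TM_m^{-1}B_m\,,\qquad w_{m+1}=-B_m^TM_m^{-1}w_m\,.
\]
The inverses exist except at countably many energies, which we ignore. If $w_m=0$, then $X_n=0$ for all $n\ge m$ and the bounds below are trivial, so we assume $w_m\ne0$. By the Woodbury formula, the denominator which Lemma 2 requires for class $m+1$ is
\begin{equation}
X_m'=\im\,w_{m+1}^T(V_{m+1}+\bar\omega)^{-1}w_{m+1}=\im\,w_m^T(M_m-\omega B_mB_m^T)^{-1}w_m\,.
\end{equation}
We call class $m$ {\it regular} if $\sigma_m\tr|M_m-\omega\sigma_m|^{-1}\le N_m^{\epsilon/2}$.

\statement{Lemma 3}{The following statements hold uniformly in the conditioning. Given $H_{m-1}$ and $B_{m-1}$, class $m$ is regular with high probability. Given an $H_m$ for which class $m$ is regular, with high probability
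\begin{equation}
|X_m'/X_m-1|\le N_m^{-1/4}\,,\qquad \tr\min(|V_{m+1}|,1)\le N_m^\epsilon\,.
\label{couple}
\end{equation}
For every $H_m$, regular or not, $\Av[(X_{m+1}/X_m)^4\,|\,H_m]\le N_m^K$ with a constant $K>0$.}

\Proof We drop the index $m$ and write $N'=N_{m+1}$. By (a), the number of eigenvalues of $M$ in $[-2^l\sigma,2^l\sigma]$ has $L^k$ norm at most $C_k(1+2^l\alpha)$. Summing over dyadic scales, we see that $\sigma\tr|M-\omega\sigma|^{-1}$ has $L^k$ norm at most $C_k(1+\alpha)\log N=N^{o(1)}$. Markov's inequality proves the first statement.

For the second, put $\Delta=BB^T-\sigma$ and $Q=|M-\omega\sigma|^{-1/2}$, and let $u=(M-\omega\sigma)^{-1}w$ and $u'=(M-\omega BB^T)^{-1}w$. Then
\begin{equation}
X=\nu\sigma\|u\|^2\,,\qquad X'=\nu\|B^Tu'\|^2\,.
\label{XX}
\end{equation}
With high probability $\|B\|^2\le9\sigma$. By Bernstein's inequality, a matrix element of $\Delta$ between two fixed unit vectors is at most $\sigma N^{\epsilon-1/2}$ with high probability. We apply this to $u/\|u\|$ and to the eigenvectors of $M$. Regularity then gives
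\[
\|Q\Delta Q\|\le N^{2\epsilon-1/2}\,,\qquad \|Q\Delta u\|\le\sigma^{1/2}N^{2\epsilon-1/2}\|u\|\,.
\]
Since $(M-\omega\sigma)(u'-u)=\omega\Delta u'$, the vector $d=Q^{-1}(u'-u)$ obeys $\|d\|\le\|Q\Delta u\|+\|Q\Delta Q\|\,\|d\|$. With $\|Q\|^2\le1/(\nu\sigma)$ this yields $\|u'-u\|\le CN^{2\epsilon-1/2}\|u\|$. Also $\|B^Tu\|^2=\sigma\|u\|^2(1+O(N^{\epsilon-1/2}))$. The first bound in Eq.~(\ref{couple}) now follows from Eq.~(\ref{XX}).

Next we split $M^{-1}$ according to whether $|M|\le\sigma$ or not. The first part has rank at most $2N^{\epsilon/2}$, and the second has trace norm at most $2N^{\epsilon/2}/\sigma$. In general $\tr\min(|V'+V''|,1)\le\operatorname{rank}V'+\tr|V''|$. Hence $\tr\min(|B^TM^{-1}B|,1)\le20N^{\epsilon/2}\le N^\epsilon$.

Without regularity, Eq.~(\ref{XX}) and the resolvent identity still give
\[
X'/X\le\sigma^{-1}\|B\|^2\big(1+\nu^{-1}\|\Delta\|\tr(BB^T)^{-1}\big)^2\,.
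\]
Each diagonal element of $(BB^T)^{-1}$ is distributed as $N'/(\sigma\chi^2_{N'-N+1})$. By Eq.~(\ref{assume}), every fixed moment of $X'/X$ is therefore polynomially bounded in $N$ for large $m$. The same holds for $X_{m+1}/X'$ by Eq.~(\ref{crude}). \done

We can now iterate, and relate $X_m$ to the spectral measure. The function $v^T(H_m-z-\omega(z)\sigma_mP_m)^{-1}v$ is the Stieltjes transform of a probability measure $\mu_m$. By strong resolvent convergence, $\mu_m\to\mu$ weakly. The matrix in Eq.~(\ref{X}) is invertible for all $E\in(-2,2)$. Indeed, a null vector must vanish on class $m$, and then on all lower classes because almost surely each $B_k^T$ is injective. Thus $X_m$ is continuous, and $d\mu_m=X_m\,dE/\pi$ inside the band. We put $\bar\mu_m=\Av[\mu\,|\,H_m]$.

\statement{Lemma 4}{Given $I$ and $\kappa\in(0,1)$, let $\delta$ be as in Lemma 1. There is an $m_0$ such that, conditionally on $H_{m_0}$, for $m\ge m_0$ and almost every $E\in I$,
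\begin{equation}
\Av\,X_m(E)^{1\pm\delta}\le C\exp[\delta(\kappa\pm1)S_m(E)]\,.
\label{cascade}
\end{equation}
Moreover, the total variation on $I$ obeys
\begin{equation}
\Av\,|\bar\mu_m-\mu_m|(I)\le CN_m^{-1/8}\,.
\label{tv}
\end{equation}
The constant $C$ may depend on $H_{m_0}$.}

\Proof Suppose that class $m$ is regular. On the event (\ref{couple}) we average over $A_{m+1}$ by Lemmas 2 and 1, with $z=E+\omega\sigma_{m+1}$ and hence $a=\nu^2\alpha_{m+1}$. The complementary event is negligible by Lemma 3 and the Cauchy--Schwarz inequality. Since $e^{h(a)}=N_m^{o(1)}$, we obtain
\begin{align*}
\Av[X_{m+1}\,|\,H_m]&=X_m\big(1+O(N_m^{-1/4})\big)\,,\\
\Av[X_{m+1}^{1\pm\delta}\,|\,H_m]&\le X_m^{1\pm\delta}\exp\big[\delta(\kappa\pm1)h(a)+N_m^{-1/5}\big]\,.
\end{align*}
To include irregular classes, put $R_m=1$ if class $m$ is regular and $R_m=N_m^{K+1}$ otherwise. For $q\le2$, Lemma 3 gives
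\[
\Av[(R_{m+1}-1)X_{m+1}^q\,|\,H_m]\le X_m^q/N_m\,.
\]
If class $m$ is irregular, it also gives $\Av[X_{m+1}^q\,|\,H_m]\le R_mX_m^q/N_m$. In all cases, therefore,
\[
\Av[R_{m+1}X_{m+1}^{1\pm\delta}\,|\,H_m]\le R_mX_m^{1\pm\delta}\exp\big[\delta(\kappa\pm1)h(a)+2N_m^{-1/5}\big]\,,
\]
and the same holds with $\delta$ replaced by zero. Since $X_{m_0}$ is bounded on $I$, iteration proves Eq.~(\ref{cascade}) and the bound $\Av R_mX_m\le C$.

The same estimates show that $|\Av[X_{m+1}\,|\,H_m]-X_m|\le CN_m^{-1/4}R_mX_m$. Summation gives $\Av\big|\Av[X_n\,|\,H_m]-X_m\big|\le CN_m^{-1/8}$ for all $n>m$. As $n\to\infty$, the measure $\Av[\mu_n\,|\,H_m]$ converges weakly to $\bar\mu_m$. The total variation on an open set is lower semicontinuous, so Fatou's lemma gives Eq.~(\ref{tv}). \done

Lemma 4 indicates that $\mu$ is carried by energies at which $\log X_m$ is close to $S_m$. Three questions remain: (i) When does $\mu$ retain a density? (ii) When does it collapse to atoms? (iii) What happens in between? The answers are as follows.

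\statement{Theorem}{Let $N_m$ be nondecreasing and assume Eq.~(\ref{assume}). Then the following statements hold almost surely.

{\rm (i)} If $\sum_m1/\alpha_m<\infty$, the spectrum of $H$ in $(-2,2)$ is purely absolutely continuous. If $\sum_m1/\alpha_m=\infty$, then $H$ has no absolutely continuous spectrum.

For {\rm (ii)} and {\rm (iii)}, suppose also that the limit
\begin{equation}
\theta(E)=\lim_{m\to\infty}\frac{S_m(E)}{\log N_m}\in[0,\infty]
\end{equation}
exists for every $E\in(-2,2)$.

{\rm (ii)} On the set $\{\theta>1\}$ the spectrum is pure point. Every eigenvector $\psi$ with eigenvalue $E$ in this set satisfies
\begin{equation}
\limsup_{m\to\infty}\frac{\log\|P_m\psi\|^2}{\log N_m}\le1-\theta(E)\,.
\label{decay}
\end{equation}

{\rm (iii)} Let $\mu$ be the spectral measure of any basis vector. For $\mu$--almost every $E$ with $\theta(E)\le1$,
\begin{equation}
\lim_{r\to0}\frac{\log\mu([E-r,E+r])}{\log r}=1-\theta(E)\,.
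\label{dim}
\end{equation}
In particular $H$ has no eigenvalue in $\{\theta<1\}$. If $\sum_m1/\alpha_m=\infty$, its spectrum in that set is purely singular continuous.}

\Proof It suffices to treat one basis vector $v$ and countably many pairs $I,\kappa$. For each pair we condition on $H_{m_0}$, as in Lemma 4.

For (i) we take $\kappa=1/2$. If $\sum1/\alpha_m<\infty$, then $S_m$ is bounded on $I$ by Eq.~(\ref{hasym}). By Eq.~(\ref{cascade}) and Fatou's lemma, almost surely a subsequence of the $X_m$ is bounded in $L^{1+\delta}(I)$. The weak limit $\mu$ then has a density on $I$.

If $\sum1/\alpha_m=\infty$, then $S_m\to\infty$ uniformly on $I$, and $\Av\int_IX_m^{1-\delta}dE\to0$. For fixed $s>0$, Eq.~(\ref{tv}) gives
\[
\Av\,\mu(I\cap\{X_m\le s\})\le s^\delta\,\Av\int_IX_m^{1-\delta}dE+CN_m^{-1/8}\to0\,.
\]
The set $\{X_m>s\}$ has Lebesgue measure at most $\pi/s$. Letting $m\to\infty$ and then $s\to\infty$, we see that $\mu$ has no absolutely continuous part on $I$.

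For the other two parts we need a Wegner estimate (cf.\ Ref.~\cite{psss}). If the Borel set $\Omega$ does not depend on $A_m$, then the average over $A_m$ alone obeys
\begin{equation}
\Av\,\tr P_m1_\Omega(H)\le CN_m|\Omega|\,.
\label{wegner}
\end{equation}
Indeed, for $\im z=\eta>0$ we have $P_m(H-z)^{-1}P_m=(A_m+V-i\eta-iY)^{-1}$, where $V$ and $Y\ge0$ are real symmetric and independent of $A_m$. By Poisson's formula this is the average of $(A_m+V-sY-i\eta)^{-1}$ over a real Cauchy variable $s$. By (a), the imaginary part of its trace has mean at most $CN_m$. Letting $\eta\to0$ gives Eq.~(\ref{wegner}).

We next restrict the energy to a short interval. By Lemma 1, $h(a')/h(a)\to1$ as $a'/a\to1$, uniformly in $a$. Consider an energy $E_0$ and rational numbers $\theta_1<\theta(E_0)<\theta_2$. There are a rational interval $I\ni E_0$ and an arbitrarily small rational $\kappa>0$ such that, on $I$ and for large $m$,
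\[
(1-\kappa)S_m\ge(\theta_1+\kappa)\log N_m\,,\qquad (1+\kappa)S_m\le(\theta_2-\kappa)\log N_m\,.
\]
(If $\theta(E_0)=\infty$, all conditions involving $\theta_2$ are omitted.) Define
\[
\Tset_m=\{E\in I:N_m^{\theta_1}\le X_m(E)\le N_m^{\theta_2}\}\,,\qquad \Tset^k=\bigcap_{m\ge k}\Tset_m\,.
\]
Outside $\Tset_m$ we have $X_m\le N_m^{\delta\theta_1}X_m^{1-\delta}+N_m^{-\delta\theta_2}X_m^{1+\delta}$. Lemma 4 therefore gives
\begin{equation}
\Av\,\mu_m(I\setminus\Tset_m)+\Av\,\mu(I\setminus\Tset_m)\le CN_m^{-c}\,.
\label{typical}
\end{equation}
By the Borel--Cantelli lemma, the restriction of $\mu$ to $I$ is almost surely carried by $\bigcup_k\Tset^k$. The set $\Tset_{m-1}$ does not depend on $A_m$ and has Lebesgue measure at most $\pi N_{m-1}^{-\theta_1}$. Equation~(\ref{wegner}), Markov's inequality and the Borel--Cantelli lemma show that almost surely, for every $k$ and all large $m$,
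\begin{equation}
\tr P_m1_{\Tset^k}(H)\le N_m^{1-\theta_1+\kappa}\,.
\label{count}
\end{equation}

If $\theta(E_0)>1$ we may take $\theta_1>1+\kappa$. The bound (\ref{count}) is then summable in $m$, so each projection $1_{\Tset^k}(H)$ has finite rank, and $\mu$ is pure point on $I$. A normalized eigenvector $\psi$ with eigenvalue in $I$ overlaps some basis vector $v$. Its eigenvalue is an atom of the corresponding $\mu$ and lies in some $\Tset^k$. Thus $\|P_m\psi\|^2$ is bounded by Eq.~(\ref{count}). Letting $\theta_1\to\theta(E_0)$ and $\kappa\to0$ proves (ii).

For (iii) we suppose that $\theta(E_0)\le1$. We first show that the classes beyond $m$ are not seen at the energy resolution $r=r_m=N_m^{-1+\kappa}$. Put $G=(H-x-ir)^{-1}$ and $\chi=(H_m-x-ir)^{-1}v$. For vectors depending on $x$ we use the norm $\|\xi\|_r^2=(r/\pi)\int\|\xi(x)\|^2dx$. The map $\varphi\mapsto G\varphi$ is an isometry for this norm, and $\|\chi\|_r=1$. Since $\chi-Gv=GB_m^TP_m\chi$, the distance $d_m=\|\chi-Gv\|_r$ satisfies
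\[
d_m^2=\frac{2r}{\pi}\re\int\chi^*GB_m^TP_m\chi\,dx\,.
\]
Given $H_m$, Gaussian integration by parts in $B_m$ turns the mean of the integrand into
\[
-\frac{\sigma_m}{N_{m+1}}\,\Av\big[\chi^*GP_m\chi\;\tr P_{m+1}G+\chi^*GP_{m+1}GP_m\chi\big]\,.
\]
Here $\|G\|\le1/r$, and $\Av|\tr P_{m+1}G|\le CN_{m+1}\log(1/r)$ by Eq.~(\ref{wegner}). Hence
\begin{equation}
\Av\,d_m^2\le C(\sigma_m/r)\log(1/r)\le N_m^{-\kappa/2}\,.
\label{confine}
\end{equation}

We now bound the mass of short intervals from above. Let $\mu^r=(r/\pi)\|Gv\|^2$ be the convolution of $\mu$ with the Poisson kernel of width $r$. It lies within $L^1$ distance $2d_m$ of $(r/\pi)\|\chi\|^2$, which depends on $H_m$ only. Thus $\Av\|\mu^r-\bar\mu_m^r\|_1\le4\,\Av d_m$. Fix a compact interval $J\subset I$. Mass outside $I$ contributes $O(r)$ to $\bar\mu_m^r$ on $J$. By Eqs.~(\ref{tv}), (\ref{typical}) and (\ref{confine}), there are functions $\rho_m\ge0$ with
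\[
\mu^r\le N_m^{\theta_2}+\rho_m\quad\text{on }J\,,\qquad \Av\|\rho_m\|_1\le CN_m^{-c}\,.
\]
Suppose that $[E-r,E+r]\subset J$ has mass greater than $10\pi rN_m^{\theta_2}$. Then $\mu^r>2N_m^{\theta_2}$ on this whole interval, and so $\mu^r\le2\rho_m$ there. The Poisson kernel centered at $E$ gives the interval weight $1/2$. The set of such $E$ therefore has $\mu$--measure at most $4\|\rho_m\|_1$, which is almost surely summable in $m$.

For the lower bound we adapt the argument which relates spectral continuity to the spreading of wave packets~\cite{last}. Put $s=N_m^{-1+\theta_1-3\kappa}$ and
\[
\Omega=\{E\in\Tset^k:\mu([E-r,E+r])\le s\}\,,\qquad \varphi=1_\Omega(H)v\,.
\]
The isometry property and the fact that $\chi$ lives on the first $m$ classes give
\[
\mu(\Omega)=\varphi^*v\le d_m+\|(P_1+\cdots+P_m)G\varphi\|_r\,.
\]
Write the projection of the basis vector $e_i$ onto the cyclic subspace of $v$ as $\psi_i(H)v$. The function $\psi_i$ is real, and
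\begin{equation}
\int_{\Tset^k}\psi_i^2\,d\mu\le e_i^T1_{\Tset^k}(H)e_i\,.
\label{geneig}
\end{equation}
Every interval of length $r$ meets $\Omega$ in a set of mass at most $s$. The Schur test yields
\[
\frac r\pi\int|e_i^TG\varphi|^2dx=\iint_{\Omega\times\Omega}\frac{4r^2\psi_i(E)\psi_i(E')}{(E-E')^2+4r^2}\,d\mu\,d\mu\le Cs\int_\Omega\psi_i^2\,d\mu\,.
\]
We sum over the first $m$ classes and use Eqs.~(\ref{geneig}) and (\ref{count}). Since $\theta_1<1$ and $m=N_m^{o(1)}$, the sum is at most $CsN_m^{1-\theta_1+2\kappa}=CN_m^{-\kappa}$. Thus $\mu(\Omega)\le d_m+CN_m^{-\kappa/2}$, which is again almost surely summable.

For $\mu$--almost every $E\in I$ and all large $m$ we have shown that
\[
N_m^{-1+\theta_1-3\kappa}\le\mu([E-r_m,E+r_m])\le10\pi N_m^{-1+\theta_2+\kappa}\,.
\]
Since $\log r_{m+1}/\log r_m\to1$, these radii determine the local dimension. Letting $\kappa\to0$ and $\theta_2-\theta_1\to0$ through rational values proves Eq.~(\ref{dim}). An eigenvalue is an atom of some $\mu$, where the limit in Eq.~(\ref{dim}) is zero. So there is none in $\{\theta<1\}$. \done

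We apply the Theorem to the power laws $\alpha_m=\alpha m^\beta$ considered in Ref.~\cite{rwr}. Let $b>0$ and $0<\gamma\le1$. Both sequences $N_m$ in the following table satisfy Eq.~(\ref{assume}), and Eq.~(\ref{hasym}) determines the spectral type in $(-2,2)$:
\begin{center}
\begin{tabular}{cccc}
\hline
$N_m$ & pure point & singular continuous & absolutely continuous\\
\hline
$\lceil\exp(bm^\gamma)\rceil$ & $\beta<1-\gamma$ & $1-\gamma<\beta\le1$ & $\beta>1$\\
$\lceil(m!)^b\rceil$ & $\beta<-b$ & $-b<\beta\le1$ & $\beta>1$\\
\hline
\end{tabular}
\end{center}
Every real number below one thus occurs as the exponent at which localization ends. In the singular continuous range, the dimension of the spectral measure is $1$ in the first row and $\min(1,1+\beta/b)$ in the second.

On the critical line $\beta=1-\gamma$ of the first row we find
\begin{equation}
\theta(E)=\frac{2}{\alpha\gamma b\,(4-E^2)}\quad(\gamma<1)\,,\qquad
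\theta(E)=\frac{h\big(\alpha(1-E^2/4)\big)}{b}\quad(\gamma=1)\,.
\end{equation}
If $\theta(0)>1$, the spectrum in $(-2,2)$ is pure point. If $\theta(0)<1$, there is a unique mobility edge $E_c\in(0,2)$ with $\theta(E_c)=1$. The spectrum is singular continuous for $|E|<E_c$ and pure point for $E_c<|E|<2$, and the dimension $1-\theta(E)$ falls continuously to zero at the edge. For $\gamma<1$ we have $E_c^2=4-2/(\alpha\gamma b)$.

The case $N_m=\lceil e^{bm}\rceil$ with constant coupling shows why the two thresholds differ. For $\mu$--almost every $E$, the functions $\psi_i$ of the proof form a solution $\psi$ of $H\psi=E\psi$. By Eqs.~(\ref{count}) and (\ref{geneig}) and the Borel--Cantelli lemma, this solution obeys Eq.~(\ref{decay}) also where $\theta\le1$. Its intensity per state, $\|P_m\psi\|^2/N_m$, therefore decays exponentially, at a rate of at least $h(\nu^2\alpha)$. Yet $H$ has no eigenvalue in the range where $h(\nu^2\alpha)<b$. Exponential decay of the intensity per state does not imply localization.

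The condition $\theta<1$ and the dimension $1-\theta$ have the form found by Kahane and Peyri\`ere for Mandelbrot's cascades~\cite{kp}, and our use of moments near the first is taken from that theory. A multiplicative structure is also familiar from the sigma model on the Bethe lattice~\cite{zirnbauer}. Singular continuous spectrum is known for decaying random potentials~\cite{kls} and for the Anderson model on antitrees~\cite{sadel}, where it occurs at one critical power. Here it fills an interval of powers. It may be viewed as an infinite--volume counterpart of the extended but non--ergodic states proposed in Ref.~\cite{agkl} and found in the Rosenzweig--Porter ensemble~\cite{kkca,vsw}.

Our results concern the spectrum and the eigenfunctions; we have not recalculated the averaged correlation function of Ref.~\cite{rwr}. We have not decided the spectral type on the set $\{\theta=1\}$. The conditions (\ref{assume}) exclude polynomial growth of the classes. They also exclude the estimate for nuclei in Ref.~\cite{rwr}, in which $\alpha_m$ grows like a power of $N_m$, and nothing here contradicts the conclusion reached there for that case.

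To conclude, for weak coupling and for classes which grow regularly and faster than any power, the condition $\beta>1$ of Ref.~\cite{rwr} is optimal as a criterion for absolutely continuous spectrum. As a criterion for the absence of localized states inside the band it can be improved, by an amount which depends on the class sizes. For $\log N_m\propto m^\gamma$ with $0<\gamma\le1$, the exponent can be lowered to $1-\gamma$ and no further.

\end{document}
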